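\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb R}
\newcommand{\be}{\mathbf E}
\newcommand{\bp}{\mathbf P}
\newcommand{\1}{\mathbf 1}
\newcommand{\te}{\vartheta}
\newcommand{\ep}{\varepsilon}
\newcommand{\ca}{\mathcal A}
\newcommand{\ce}{\mathcal E}
\newcommand{\ch}{\mathcal H}
\newcommand{\ci}{\mathcal I}
\newcommand{\cm}{\mathcal M}
\newcommand{\cv}{\mathcal V}
\newcommand{\cp}{\mathrm{cap}_H}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Error probabilities for fractional SDEs]{Stretched exponential error probabilities in drift estimation for stochastic differential equations with additive fractional noise}
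\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how small the probability of a fixed error can be when estimating a contractive Lipschitz drift under non-degenerate additive fractional noise with $H>1/2$. If two of the drifts become parallel at infinity, no estimator is exponentially consistent in the time horizon $T$. For scalar drifts $-x-\te g(x)$, where $g$ has bounded derivatives of all orders, this is the only obstruction. In that family the optimal error exponent can be of order $T^\beta$ for any $\beta\in(2-2H,1]$. If $g'\neq0$ has compact support, it is equivalent to $K_HT^{2-2H}\log T$, with an explicit constant independent of $g$. A closed-form estimator attains these exponents from $n$ observations with step of order $n^{-\alpha}$, for every $\alpha\in(0,1)$.
\end{abstract}

\maketitle

\section{Introduction}

We are concerned with the stochastic differential equation (SDE) in $\R^d$
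\begin{equation}\label{eq:sde}
Y_t=y_0+\int_0^t b(Y_s;\te)\,ds+\sigma B_t,\qquad t\in[0,T].
\end{equation}
The noise $B$ is a $d$-dimensional fractional Brownian motion (fBm): its coordinates are independent centred Gaussian processes, vanishing at $0$, with $\be|B^i_t-B^i_s|^2=|t-s|^{2H}$. Throughout the article $H\in(1/2,1)$. The quantities $y_0$, $\sigma$ and $H$ are known, the parameter $\te\in\Theta\subset\R^q$ is unknown, and $\bp_\te$ denotes the law of $Y$.

Neuenkirch and Tindel \cite{NT} estimate $\te$ from the values of $Y$ at the times
$$
t_k=kh,\quad 0\le k\le n,\qquad h=\kappa n^{-\alpha},\qquad T=T_n=nh,
$$
where $\kappa>0$ and $\alpha\in(0,1)$. Their zero squares estimator $\widehat\te_n$ minimizes $|Q_n|$, with
$$
Q_n(\te)=\frac1{nh^2}\sum_{k=0}^{n-1}\Big(|Y_{t_{k+1}}-Y_{t_k}-hb(Y_{t_k};\te)|^2-\operatorname{tr}(\sigma\sigma^{*})h^{2H}\Big).
$$
They obtain its strong consistency for contractive gradient drifts, under an identifiability condition and for suitable $\alpha$.

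The natural strengthening of such a result is exponential consistency: an error larger than $\ep$ should have probability at most $e^{-cT}$. We determine to what extent this can be achieved, by any method. Set
$$
\ce_T(\ep)=\inf_{\te^*}\,\sup_{\te\in\Theta}\bp_\te\big(|\te^*-\te|>\ep\big),
$$
where $\te^*$ runs through all measurable functions of the whole path $(Y_t)_{t\le T}$. A lower bound for $\ce_T(\ep)$ thus applies to every sampling scheme. We work under the following standard assumption.

\begin{hypothesis}\label{hyp:gen}
The matrix $\sigma$ is invertible, each $b(\cdot;\te)$ is of class $\mathcal C^1$, and there are constants $c_1\in(0,1]$ and $c_2>0$ such that for all $x,y,\te$
$$
\langle b(x;\te)-b(y;\te),x-y\rangle\le-c_1|x-y|^2,\qquad |\partial_xb(x;\te)|\le c_2 .
$$
\end{hypothesis}

Call a map $\Delta\in\mathcal C^1(\R^d;\R^d)$ \emph{asymptotically flat} if
$$
\inf_{x\in\R^d}\ \sup_{|y-x|\le R}|\partial\Delta(y)|=0\qquad\text{for every }R>0 .
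$$
This holds, for instance, when $\partial\Delta$ vanishes at infinity. Our first result says that a single such difference of two drifts rules out exponential consistency.

\begin{theorem}\label{thm:barrier}
Assume Hypothesis \ref{hyp:gen}. Let $\te_0,\te_1\in\Theta$ satisfy $|\te_0-\te_1|>2\ep$, and set $\Delta=b(\cdot;\te_0)-b(\cdot;\te_1)$. Then, as $T\to\infty$:

\noindent\emph{(i)} If $\Delta$ is asymptotically flat, then $-\log\ce_T(\ep)=o(T)$.

\noindent\emph{(ii)} If $\partial\Delta$ has compact support, then $-\log\ce_T(\ep)=O(T^{2-2H}\log T)$.
\end{theorem}

We obtain matching upper bounds for a class of scalar equations.

\begin{hypothesis}\label{hyp:scalar}
We have $d=1$, $\sigma=1$, $\Theta=[0,1]$ and
$$
b(x;\te)=-x-\te g(x).
$$
The function $g\in\mathcal C^\infty(\R)$ is not constant, each of its derivatives of order at least one is bounded, and $\inf g'>-1$.
\end{hypothesis}

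This implies Hypothesis \ref{hyp:gen}. To define our estimator, introduce the vectors $\xi,G,N\in\R^n$ with coordinates
$$
\xi_k=Y_{t_{k+1}}-e^{-h}Y_{t_k},\quad G_k=(1-e^{-h})g(Y_{t_k}),\quad N_k=\int_{t_k}^{t_{k+1}}e^{-(t_{k+1}-s)}\,dB_s .
$$
Let $\Sigma_n$ be the covariance matrix of $N$, which is known. Write $\langle z,z'\rangle_n=z^{*}\Sigma_n^{-1}z'$ and $|z|_n^2=\langle z,z\rangle_n$. We use the generalized least squares estimator
\begin{equation}\label{eq:est}
\widetilde\te_n=-\frac{\langle G,\xi\rangle_n}{|G|_n^2},
\end{equation}
with $\widetilde\te_n=0$ if $G=0$. The following is our main result. The symbol $\asymp$ means that the ratio of the two sides stays between two positive constants.

\begin{theorem}\label{thm:main}
Assume Hypothesis \ref{hyp:scalar}. Fix $\alpha\in(0,1)$, $\kappa>0$ and $\ep\in(0,1/2)$, and write $T=T_n$. Let $p_n$ denote either $\ce_T(\ep)$ or $\sup_{\te\in\Theta}\bp_\te(|\widetilde\te_n-\te|>\ep)$. For both choices the following holds as $n\to\infty$.

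\noindent\emph{(i)} If $g'$ has compact support, then
$$
\frac{-\log p_n}{T^{2-2H}\log T}\longrightarrow K_H:=\frac{(2H-1)\,\Gamma(H)}{16^{1-H}\,\Gamma(2-H)} .
$$

\noindent\emph{(ii)} Suppose that $|g'(x)|\asymp w(|x|)$ on $\R$, where $w:\R_+\to(0,\infty)$ is continuous and non-increasing, with $\inf_xw(x+1)/w(x)>0$. Let $x_T$ solve $x_T=T^{H-1/2}w(x_T)$. Then
$$
-\log p_n\asymp x_T^2\,T^{2-2H}.
$$

\noindent\emph{(iii)} If $g$ is asymptotically flat, then $-\log p_n=o(T)$. Otherwise $-\log p_n\asymp T$.
\end{theorem}

The constant $K_H$ depends neither on $g$, nor on $\ep$, nor on the sampling step. The reason is that the noise imitates a constant force $a$ on $[0,T]$ with a probability of about $\exp(-ca^2T^{2-2H})$, which is much larger than $e^{-cT}$. A force of order $\sqrt{\log T}$ keeps $Y$ almost entirely outside the support of $g'$, and the path then says too little about $\te$. The theorem shows that, on the logarithmic scale, no other cause of error is more likely.

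If $xg(x)\ge0$ for all $x$, our scalar equations satisfy all the hypotheses imposed on the model in \cite{NT}; see Section \ref{sec:zs}. The zero squares estimator then reaches none of the speeds $T^{2-2H}\log T$, $x_T^2T^{2-2H}$ and $T$:

\begin{proposition}\label{prop:zs}
In the setting of Theorem \ref{thm:main}, assume that $xg(x)\ge0$ for all $x$. Then there is $C>0$ such that $\bp_1(|\widehat\te_n-1|>\ep)\ge\exp(-CT^{2-2H})$ for all large $n$.
\end{proposition}

These results relate to earlier work as follows.

\smallskip\noindent
(i) Consistency, polynomial rates and limit laws for nonlinear equations have been studied after \cite{NT} in \cite{HNZ,NS,PTV}. Varvenne \cite{Va} proved deviation bounds $\exp(-cT^{2-2H})$ for Lipschitz time averages of $Y$, in discrete and continuous time. Such bounds concern particular statistics. They do not decide whether some other statistic reaches the speed $T$, or even exceeds $T^{2-2H}$.

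\smallskip\noindent
(ii) The available optimality theory suggests the speed $T$. Liu, Nualart and Tindel \cite{LNT} proved local asymptotic normality at rate $\sqrt T$ for smooth drifts satisfying Hypothesis \ref{hyp:gen}. Bercu, Coutin and Savy \cite{BCS} obtained large deviations at speed $T$ for the maximum likelihood estimator of the fractional Ornstein--Uhlenbeck process. Theorem \ref{thm:barrier} shows that the latter behaviour does not extend to general nonlinear drifts; see also Remark \ref{rem:lan}. We know of no earlier determination of an optimal error exponent for a nonlinear equation \eqref{eq:sde} with $H>1/2$.

\smallskip\noindent
(iii) The speed $T^{2-2H}\log T$ is familiar from the probability that a strongly correlated Gaussian field stays positive. We refer to Bolthausen, Deuschel and Zeitouni \cite{BDZ}, to Dembo and Mukherjee \cite{DM}, and, for exact constants in a general setting, to Feldheim, Feldheim and Muirhead \cite{FFM}. The idea of a shift to height $\sqrt{\log T}$ comes from this theory, and so does the form of $K_H$ as a multiple of a variance times a capacity. Our upper bound needs a separate argument. The path may cross the support of $g'$ many times, and the information in these crossings has to be recovered from a grid whose step decreases as an arbitrarily small power of $T$.

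\medskip
The scope of the statements calls for three comments.

\smallskip\noindent
(a) Theorem \ref{thm:barrier} holds in every dimension and needs no gradient structure. The upper bounds are proved only under Hypothesis \ref{hyp:scalar}, and the exact constant only in case (i).

\smallskip\noindent
(b) The lower bounds in both theorems concern the larger of the error probabilities at two parameter values. This is unavoidable, since a constant estimator is perfect at one value.

\smallskip\noindent
(c) The mechanism is specific to $H>1/2$, which is exactly the condition $T^{2-2H}=o(T)$.

\medskip
We close with some elementary examples, all covered by Theorem \ref{thm:main}(ii) and Proposition \ref{prop:zs}:
$$
\begin{array}{c|cccc}
g(x)&x&\arctan x&\tanh x&\int_0^x(1+y^2)^{-r/2}dy\\[3pt]\hline
\rule{0pt}{16pt}\text{order of }-\log p_n&T&T^{(5-4H)/3}&T^{2-2H}\log^2T&T^{2-2H+\frac{2H-1}{1+r}}
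\end{array}
$$
As $r$ ranges over $[0,\infty)$, the last exponent takes every value in $(2-2H,1]$.

Section \ref{sec:aux} collects the Gaussian and analytic tools. The proofs of the results above are given in Section \ref{sec:proofs}.

\section{Auxiliary Results}\label{sec:aux}

The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$ or $T$. We always take $T$ large and $h$ small. For an interval $I$ we write $u_I$ for the mean of $u$ on $I$, $\osc_Iu=\sup_Iu-\inf_Iu$, and $|u|_{\gamma;I}$ for the $\gamma$-H\"older seminorm on $I$. An exponent $\gamma\in(1/2,H)$ is fixed once and for all.

\subsection{The Cameron--Martin Space}
Put $p=1/(1-H)>2$ and
$$
[u]_I^2=\int_I\int_I\frac{|u(t)-u(s)|^2}{|t-s|^{2H}}\,ds\,dt .
$$
Let $\ch=\{u\in L^p(\R):[u]_\R<\infty\}$ be the homogeneous Sobolev space of order $H-1/2$. By the spectral representation of fBm, the Cameron--Martin space of $(B_t)_{t\in\R}$ consists of the paths $\int_0^\cdot u$ with $u\in\ch$. The Cameron--Martin norm, which we denote by $\|u\|$, is a constant multiple of $[u]_\R$. In particular $\|\,|u|\,\|\le\|u\|$, and $\sum_I[u]_I^2\le C\|u\|^2$ for non-overlapping intervals $I$. The Cameron--Martin norm $\|u\|_T$ for $(B_t)_{0\le t\le T}$ is the least norm of an extension of $u$ from $[0,T]$ to $\R$.

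The fractional Sobolev inequality and extension theorem \cite[Sections 5 and 6]{DPV} give, after scaling,
\begin{equation}\label{eq:sob}
\|u\|_{L^p(\R)}\le C\|u\|,\qquad \|u-u_I\|_{L^p(I)}\le C[u]_I,
\end{equation}
with $C$ independent of the bounded interval $I$, and also $\|u\|_T^2\le C[u]_{[0,T]}^2+CT^{1-2H}\int_0^T|u|^2$. Since $2H>1$, the last bound implies
\begin{equation}\label{eq:ext}
\|u\|_T^2\le C\int_0^T|u(s)|^2ds+C\int_0^T\int_s^{(s+1)\wedge T}\frac{|u(t)-u(s)|^2}{|t-s|^{2H}}\,dt\,ds .
\end{equation}

Let $\pi_T$ be the probability density on $(0,T)$ proportional to $(t(T-t))^{1/2-H}$, and set
$$
\cp=\frac{\Gamma(3/2-H)}{2H\,\Gamma(3-2H)\,\Gamma(H+1/2)} .
$$
For $d=1$, Norros, Valkeila and Virtamo \cite{NVV} showed that $\int_0^T\pi_T\,dB$ has variance $(\cp T^{2-2H})^{-1}$, and that its covariance with $B_t$ is $t(\cp T^{2-2H})^{-1}$ for $t\in[0,T]$. Consequently
\begin{equation}\label{eq:cap}
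\|1\|_T^2=\cp T^{2-2H},\qquad \int_0^T|u|\,\pi_T\le\frac{\|u\|}{\|1\|_T}\quad\text{for }u\in\ch .
\end{equation}

\subsection{Two Gaussian Estimates}
Borell's inequality \cite{Bo} takes the following form here. Its use for turning pathwise estimates into tail bounds is classical, see e.g.\ \cite{FO}.

\begin{proposition}\label{prop:borell}
Let $\ca\subset\mathcal C([0,T])$ be a Borel set with $\bp(B\in\ca)\ge1/2$, and let $\rho>0$. Outside an event of probability at most $e^{-\rho^2/2}$, we can write $B=f+\int_0^\cdot u$ on $[0,T]$ with $f\in\ca$ and $\|u\|\le\rho$.
\end{proposition}

For a continuous path $f$, define $X_t(f)=\int_0^te^{-(t-s)}df(s)$ by integration by parts. In dimension one, $X_t(B)=\overline X_t-e^{-t}\overline X_0$, where $\overline X$ is the stationary fractional Ornstein--Uhlenbeck process. Its variance is $v_H=H\Gamma(2H)$ and its covariance function is $O(t^{2H-2})$, see \cite{CKM}. The increments of $B$ are positively correlated, so $\be X_t(B)^2\le v_H$. The duplication formula for $\Gamma$ gives
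\begin{equation}\label{eq:KH}
K_H=(2H-1)\,v_H\,\cp .
\end{equation}

Berman's theorem \cite{Be} implies that the maximum of $\ell$ consecutive terms of a standard stationary Gaussian sequence, with correlations $o(1/\log k)$ at lag $k$, is equivalent to $\sqrt{2\log\ell}$ in probability. We apply it to $\pm\overline X$ at integer times. For each $\delta\in(0,1)$ and $L=(1-\delta)\sqrt{2v_H\log\ell}$, this yields
\begin{equation}\label{eq:berman}
\lim_{\ell\to\infty}\ \inf_{J}\ \bp\Big(\max_JX(B)\ge L,\ \min_JX(B)\le-L\Big)=1,
\end{equation}
where $J$ runs through the compact intervals of $\R_+$ of length at least $\ell$.

\subsection{A Two-Point Inequality}
The next lemma is Le Cam's two-point argument, carried out under a third law which need not belong to the model.

\begin{lemma}\label{lem:two}
Let $\te_0,\te_1,\Delta$ be as in Theorem \ref{thm:barrier}. For $a\in\R^d$, let $Z$ solve \eqref{eq:sde} with drift $b(\cdot;\te_0)+a$. Put $A=\|\sigma^{-1}a\|_T$ and $D^2=\be\|\sigma^{-1}\Delta(Z)\|_T^2$. Then
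$$
\ce_T(\ep)\ge\tfrac13\exp\big(-\tfrac12(A+3D+3)^2\big).
$$
\end{lemma}

\begin{proof}
We may assume $D<\infty$. Set $u^0=\sigma^{-1}a$ and $u^1=\sigma^{-1}(a+\Delta(Z))$. For $i=0,1$, the process $Z$ is the pathwise solution of \eqref{eq:sde} with parameter $\te_i$ and driving path $B+\int_0^\cdot u^i$.

Write $B$ as the Volterra transform of a Brownian motion $W$. This transform and its inverse are non-anticipating (see \cite{NO}). Adding $\int_0^\cdot u^i$ to $B$ therefore amounts to adding $\int_0^\cdot\eta^i$ to $W$, where $\eta^i$ is adapted and $\int_0^T|\eta^i|^2=\|u^i\|_T^2$. Put $M_i=\int_0^T\langle\eta^i,dW\rangle$. For any Borel set $E$ of paths,
$$
\bp_{\te_i}(E)\ge\be\Big[\1_E(Z)\exp\big(-M_i-\tfrac12\|u^i\|_T^2\big)\Big].
$$
Indeed, apply Girsanov's theorem with $\eta^i$ switched off when $\int_0^\cdot|\eta^i|^2$ reaches $k$, restrict the expectation to $\{\|u^i\|_T^2<k\}$, and let $k\to\infty$.

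We have $\be M_i^2\le(A+D)^2$. By Chebyshev's inequality, with probability at least $2/3$ we have $\|\sigma^{-1}\Delta(Z)\|_T\le3D$ and $|M_0|,|M_1|\le3(A+D)$. On this event both exponentials are at least $\exp(-\frac12(A+3D+3)^2)$. Hence
$$
\bp_{\te_0}(E)+\bp_{\te_1}(E^c)\ge\tfrac23\exp\big(-\tfrac12(A+3D+3)^2\big).
$$
Given an estimator $\te^*$, take $E=\{|\te^*-\te_0|>\ep\}$ and note that $|\te^*-\te_1|>\ep$ on $E^c$.
\end{proof}

\subsection{Two Lemmas on Oscillations}

\begin{lemma}\label{lem:osc}
Let $J$ be a compact interval of length at least $1$, let $\varphi:J\to\R$ and $\omega=\osc_J\varphi$. Suppose that for some $M\ge1$ we have $|\varphi(t)-\varphi(s)|\le M\omega|t-s|^\gamma$ whenever $|t-s|\le1$. Then $[\varphi]_J\ge c\,\omega/M$.
\end{lemma}

\begin{proof}
At some point of $J$ we have $|\varphi-\varphi_J|\ge\omega/2$. So $|\varphi-\varphi_J|\ge\omega/4$ on a subinterval of length $(4M)^{-1/\gamma}$. Since $1-H<\gamma$, this gives $\|\varphi-\varphi_J\|_{L^p(J)}\ge\omega/(16M)$. Now use \eqref{eq:sob}.
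\end{proof}

The second lemma is an inequality of Landau--Kolmogorov type.

\begin{lemma}\label{lem:LK}
Let $g$ be as in Hypothesis \ref{hyp:scalar}, $k\ge3$ and $0<\eta\le1/2$. For every compact interval $K$ of length at least $1$,
$$
\sup_K\big(|g'|+|g''|\big)\le C_k\big(\eta^{-2}\osc_Kg+\eta^{k-2}\big).
$$
\end{lemma}

\begin{proof}
Given $y\in K$, choose the sign so that $y\pm\eta\in K$. By Taylor's formula, the polynomial $t\mapsto\sum_{i=1}^{k-1}g^{(i)}(y)(\pm\eta t)^i/i!$ is bounded on $[0,1]$ by $\osc_Kg+C_k\eta^k$. Its coefficients obey the same bound up to a factor depending on $k$.
\end{proof}

\subsection{The Discrete Norm}
Let $d=1$. By a step function we mean a function that is constant on each cell $[t_k,t_{k+1})$. Define
$$
(Su)_k=\int_{t_k}^{t_{k+1}}e^{-(t_{k+1}-s)}u(s)\,ds,\qquad0\le k<n .
$$
Adding $\int_0^\cdot u$ to $B$ adds $Su$ to $N$. Indicators of bounded intervals belong to $\ch$, with $\|\1_I\|=C|I|^{1-H}$, so $S$ maps $\ch$ onto $\R^n$. Hence $\Sigma_n$ is invertible. Since $|\cdot|_n$ is the Cameron--Martin norm of the Gaussian vector $N$,
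\begin{equation}\label{eq:quot}
|z|_n=\min\{\|u\|:\ u\in\ch,\ Su=z\}.
\end{equation}

We also record an elementary bound. If $v$ vanishes outside $[0,T]$, the pairs $(s,t)$ which lie in different cells of the grid $h\mathbb Z$ contribute to $[v]_\R^2$ at most
\begin{equation}\label{eq:cells}
C\int_0^Tv(t)^2\operatorname{dist}(t,h\mathbb Z)^{1-2H}dt\le Ch^{2-2H}\sum_{k=0}^{n-1}\ \sup_{[t_k,t_{k+1})}v^2 .
\end{equation}

\begin{lemma}\label{lem:disc}
For $v\in L^2([0,T])$ we have $|Sv|_n^2\le Ch^{1-2H}\int_0^Tv^2$. If $v$ is a step function, then also $[v]_{[0,T]}\le C|Sv|_n$.
\end{lemma}

\begin{proof}
Let $\Pi v$ be the step function with values $(Sv)_k/(1-e^{-h})$, extended by zero. These values are averages of $v$ over the cells, with densities at most $C/h$, and $S\Pi v=Sv$. The first assertion follows from \eqref{eq:quot}, from \eqref{eq:cells} applied to $\Pi v$, and from Jensen's inequality.

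Now let $v$ be a step function and $Su=Sv$, so that $v=\Pi u$ on $[0,T)$. Take two cells $P,P'$ whose indices differ by $i\ge1$. Since $2H<2$, we have $\int_P\int_{P'}|t-s|^{-2H}\le Ch^2(ih)^{-2H}$. Moreover, Jensen's inequality gives
$$
|v_P-v_{P'}|^2\le Ch^{-2}(ih)^{2H}\int_P\int_{P'}\frac{|u(t)-u(s)|^2}{|t-s|^{2H}}\,ds\,dt .
$$
Multiplying these bounds and summing, we get $[v]_{[0,T]}\le C\|u\|$. It remains to minimize over $u$.
\end{proof}

\section{Proof of Theorems \ref{thm:barrier} and \ref{thm:main}}\label{sec:proofs}

We first bound $\ce_T(\ep)$ from below. We then bound the error probability of $\widetilde\te_n$ from above. The second quantity dominates the first, so these two steps prove Theorem \ref{thm:main} for both choices of $p_n$.

\subsection{Lower Bounds}\label{sec:lower}
Fix $x\in\R^d$ and take $a=-b(x;\te_0)$ in Lemma \ref{lem:two}, so that the drift of $Z$ vanishes at $x$. Constants in this subsection do not depend on $x$. Put $\tau=c_1^{-1}\log(2+|x|)$ and, for $r\ge0$ and $\nu>2$,
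$$
\omega_x(r)=\sup_{|y-x|\le r}|\partial\Delta(y)|,\qquad
\Omega_\nu(x)=\sup_{t\ge\tau}\big\|\omega_x(|Z_t-x|)\big\|_{L^\nu(\bp)} .
$$

\begin{lemma}\label{lem:D}
For $t\ge\tau$ and $r\ge0$ we have $\bp(|Z_t-x|\ge r)\le Ce^{-cr^2}$. Moreover $A\le C(1+|x|)T^{1-H}$ and
\begin{equation}\label{eq:D}
D\le C|\Delta(x)|\,T^{1-H}+C_\nu\big(1+|x|+\sqrt T\,\Omega_\nu(x)\big).
\end{equation}
\end{lemma}

\begin{proof}
The process $V=Z-x-\sigma X(B)$ is differentiable. Hypothesis \ref{hyp:gen} gives $|V|'\le-c_1|V|+C|X(B)|$ almost everywhere. By Gronwall's lemma, and then by the equation for $Z$, we get for $k\ge2$ and $s\le t\le s+1$
\begin{align*}
\|Z_s-x\|_{L^k(\bp)}&\le C\big(\sqrt k+|x|e^{-c_1s}\big),\\
\|Z_t-Z_s\|_{L^k(\bp)}&\le C\big(\sqrt k+|x|e^{-c_1s}\big)|t-s|^H .
\end{align*}
The first bound yields the Gaussian tail. The bound on $A$ comes from \eqref{eq:cap}.

Split $\Delta(Z)$ into the constant $\Delta(x)$, which we estimate by \eqref{eq:cap}, and $u=\Delta(Z)-\Delta(x)$, which we estimate by \eqref{eq:ext}. As $\Delta$ is Lipschitz, the range $s\le\tau$ contributes at most $C(\tau+|x|^2)$ to the expectation of the right-hand side of \eqref{eq:ext}. For $s\ge\tau$ we use
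\begin{align*}
|u(s)|&\le\omega_x(|Z_s-x|)\,|Z_s-x|,\\
|u(t)-u(s)|&\le\big(\omega_x(|Z_s-x|)+\omega_x(|Z_t-x|)\big)|Z_t-Z_s| .
\end{align*}
H\"older's inequality with $1/\nu+1/k=1/2$ bounds the contribution of this range by $C_\nu T\,\Omega_\nu(x)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
(i) For fixed $x$, Lemmas \ref{lem:two} and \ref{lem:D} and the inequality $2-2H<1$ give, for every $R\ge1$,
$$
\limsup_{T\to\infty}\frac{-\log\ce_T(\ep)}{T}\le C\,\Omega_4(x)^2\le C\big(\omega_x(R)^2+e^{-cR^2}\big).
$$
Take the infimum over $x$ and let $R\to\infty$.

(ii) Here $\Delta$ is bounded, and $\omega_x(r)=0$ for $r<|x|-C$. Thus $\Omega_4(x)\le Ce^{-c|x|^2}$. If $|x|$ is a large multiple of $\sqrt{\log T}$, then $D\le CT^{1-H}$ and $A^2\le CT^{2-2H}\log T$. Lemma \ref{lem:two} concludes the proof.
\end{proof}

\begin{proof}[Proof of the lower bounds on $p_n$ in Theorem \ref{thm:main}]
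Take $\te_0=0$, $\te_1=1$ and $x\ge0$. Then $\Delta=g$, $a=x$ and
$$
Z_t=x+(y_0-x)e^{-t}+X_t(B),\qquad A^2=x^2\cp T^{2-2H}.
$$

(i) Since $g'$ has compact support and $\be X_t(B)^2\le v_H$, there is a constant $C_0$ such that
$$
\Omega_\nu(x)\le C\exp\Big(-\frac{(x-C_0)^2}{2\nu v_H}\Big),\qquad x\ge C_0 .
$$
Choose $x=C_0+\sqrt{\nu v_H(2H-1)\log T}$. Then \eqref{eq:D} gives $D\le C_\nu T^{1-H}=o(A)$. By Lemma \ref{lem:two} and \eqref{eq:KH},
$$
-\log\ce_T(\ep)\le\Big(\frac\nu2+o(1)\Big)K_HT^{2-2H}\log T .
$$
Now let $\nu\downarrow2$.

(ii) The assumptions on $w$ imply $x_T\to\infty$ and $\omega_x(r)\le Ce^{Cr}w(x)$. Hence $\Omega_4(x)\le Cw(x)$. Also $|g(x)|\le C(1+x)$. For $x=x_T$ we obtain $A+D\le Cx_TT^{1-H}$, as required.

(iii) The choice $x=0$ always gives $A+D\le C\sqrt T$. The asymptotically flat case is Theorem \ref{thm:barrier}(i).
\end{proof}

\subsection{Perturbations of a Typical Path}
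From now on Hypothesis \ref{hyp:scalar} is in force, and all estimates are uniform in $\te\in[0,1]$. Divide $[0,T]$ into consecutive blocks $I_j=[s_j,s_{j+1}]$, $j=1,2,\dots$, whose endpoints are grid points and whose lengths lie in $[1,3]$.

Fix $R\ge1$. Constants may depend on $R$, and we take $R=1$ except in the proof of (iii). For a continuous path $f$, let $N(f)$ be the vector $N$ with $B$ replaced by $f$, and set
$$
\chi_j(f)=f(s_j+1)-2f(s_j+\tfrac12)+f(s_j).
$$
We call the index $j$ \emph{active} if $|\chi_j(f)|\ge(2+c_2)(R+1)$.

\begin{lemma}\label{lem:typ}
There are $c_0,C>0$ such that, for large $n$, the path $f=B$ has the following properties with probability at least $3/4$.
\begin{itemize}
\item[(T1)] $\max_j|f|_{\gamma;I_j}\le\log T$ and $\sum_j|f|_{\gamma;I_j}^2\le CT$.
\item[(T2)] At least $c_0T$ indices are active, and there is an active index among any $\lceil\log^2T\rceil$ consecutive ones.
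\item[(T3)] $|\langle S\1_{[t_k,t_l]},N(f)\rangle_n|\le(t_l-t_k)^{1-H}\log T$ for all $0\le k<l\le n$.
\end{itemize}
\end{lemma}

\begin{proof}
By Fernique's theorem and stationarity of increments, the variables $|B|_{\gamma;I_j}$ have uniformly Gaussian tails. A union bound and Markov's inequality give (T1) with probability at least $7/8$, if $C$ is large.

Given the past of $B$ up to time $s_j+1/2$, the variable $\chi_j(B)$ is Gaussian. Its conditional variance is bounded below, by the moving average representation of fBm. So $j$ is active with conditional probability at least some $c>0$, and the indicators of activity dominate independent Bernoulli variables with parameter $c$. Hence (T2) holds with probability tending to one, if $c_0$ is small.

By \eqref{eq:quot}, the centred Gaussian variable in (T3) has standard deviation $|S\1_{[t_k,t_l]}|_n\le C(t_l-t_k)^{1-H}$. The number of pairs $(k,l)$ is polynomial in $T$, so (T3) also holds with probability tending to one.
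\end{proof}

The rest of this subsection is deterministic. Let $f$ satisfy (T1)--(T3) and $f(0)=0$, and let
$$
\|u\|\le\rho,\qquad1\le\rho\le\sqrt T .
$$
We denote by $Y$ the solution of \eqref{eq:sde} driven by $f+\int_0^\cdot u$, and put $\varphi=g(Y)$. Constants do not depend on $f$, $u$ or $\rho$. Write $u_j=u_{I_j}$ and define $z_j$ by $b(z_j;\te)=-u_j$, so that $|z_j|\le C(1+|u_j|)$.

\begin{lemma}\label{lem:reg}
There are non-negative numbers $\beta_j,e_j$ with
$$
\max_j\beta_j\le C\log T,\qquad\sum_j\beta_j^2\le CT,\qquad\sum_je_j^2\le C\rho^2,
$$
such that the following holds for every $j$.

\noindent\emph{(i)} $\sup_{I_j}|Y-z_j|+|Y|_{\gamma;I_j}\le\beta_j+e_j$.

\noindent\emph{(ii)} If $j$ is active and $e_j\le1$, then $\osc_{I_j}Y\ge R$.

\noindent\emph{(iii)} If $g$ is bounded, then $\sup_{I_j}|Y-X(f)-u_j|\le C+e_j$.
\end{lemma}

\begin{proof}
Put $\lambda_1=\rho$ and $\lambda_j=[u]_{I_{j-1}\cup I_j}$ for $j\ge2$. Then $\sum_j\lambda_j^2\le C\rho^2$. Let $U_j(t)=\int_{s_j}^t(u-u_j)$. By \eqref{eq:sob} and H\"older's inequality,
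$$
|U_j|_{\gamma;I_j}\le C\lambda_j,\qquad|z_j-z_{j-1}|\le C\lambda_j,
$$
where $z_0=y_0$. On $I_j$ the equation reads
\begin{equation}\label{eq:block}
dY=\big(b(Y;\te)-b(z_j;\te)\big)dt+dF_j,\qquad F_j=f-f(s_j)+U_j .
\end{equation}
The function $V=Y-z_j-F_j$ satisfies $|V|'\le-c_1|V|+c_2|F_j|$ almost everywhere. Therefore
$$
|Y_t-z_j|\le e^{-c_1(t-s_j)}|Y_{s_j}-z_{j-1}|+C\big(|f|_{\gamma;I_j}+\lambda_j\big),\qquad t\in I_j .
$$
We iterate this bound and insert the result in \eqref{eq:block}. This proves (i) with
$$
\beta_j=C\sum_{i\le j}e^{-c_1(j-i)}|f|_{\gamma;I_i},\qquad e_j=C\sum_{i\le j}e^{-c_1(j-i)}\lambda_i ,
$$
for a large constant $C$. The bounds on these sequences follow from (T1) and Young's convolution inequality.

Taking second differences in \eqref{eq:block} gives $|\chi_j(f)|\le(2+c_2)\osc_{I_j}Y+C\lambda_j$. This proves (ii), after enlarging the constant in $e_j$.

Finally, if $g$ is bounded, variation of constants shows that $|Y-X(f)-X(\int_0^\cdot u)|\le C$. The proof of (i), applied with $\te=0$, $f=0$ and $y_0=0$, gives $|X(\int_0^\cdot u)-u_j|\le e_j$ on $I_j$. This proves (iii).
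\end{proof}

The quantity $[\varphi]_{[0,T]}^2$ measures the information on $\te$ carried by the path. It can be far smaller than $T$, so a bound of the form $Th^c$ on the discretization error would be useless for small $\alpha$. The next lemma lets us compare this error with the information itself. Set
$$
m_j=|g(Y)|_{\gamma;I_j}+|g'(Y)|_{\gamma;I_j}+\sup_{I_j}|g'(Y)| .
$$

\begin{lemma}\label{lem:self}
For every $\delta>0$ we have $\sum_jm_j^2\le C_\delta T^\delta\big([\varphi]_{[0,T]}^2+\rho^2\big)$.
\end{lemma}

\begin{proof}
Group the blocks into runs of between $\lceil\log^2T\rceil$ and $2\lceil\log^2T\rceil$ consecutive blocks. At most $C\rho^2$ runs contain a block with $e_j>1$. Since $m_j\le C(1+\beta_j+e_j)$, these runs contribute at most $C\rho^2\log^4T$ to the sum.

Let $J$ be the time interval of any other run, and put $\omega=\osc_J\varphi$. By (T2) and Lemma \ref{lem:reg}(ii), the range $K=Y(J)$ is an interval of length at least $1$. Clearly $\osc_Kg=\omega$. Apply Lemma \ref{lem:LK} with $\eta=T^{-\delta}$ and $\delta(k-2)\ge1$. Together with Lemma \ref{lem:reg}(i), it gives
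$$
m_j\le M(\omega+T^{-1})\quad\text{for }I_j\subset J,\qquad\text{where }M=C_\delta T^{2\delta}\log T .
$$
The runs with $\omega\le T^{-1}$ contribute at most $CM^2/T$ in total. If $\omega>T^{-1}$, Lemma \ref{lem:osc} applies with a constant multiple of $M$ and yields $\omega\le CM[\varphi]_J$. Such a run contributes at most $CM^4\log^2T\,[\varphi]_J^2$.

Since $\sum_J[\varphi]_J^2\le[\varphi]_{[0,T]}^2$, we have proved the assertion with $9\delta$ in place of $\delta$.
\end{proof}

\subsection{A Deviation Bound for the Estimator}
We now reduce the upper bounds to a deterministic lower bound on the information.

\begin{proposition}\label{prop:dev}
For each large $n$, let $\ca$ be a Borel set of paths starting at $0$ and satisfying \emph{(T1)--(T3)}, with $\bp(B\in\ca)\ge1/2$. Let $\rho\in[1,\sqrt T]$ and $\ci\ge c\rho^2$ be such that
$$
[\varphi]_{[0,T]}^2\ge\ci\qquad\text{for all }\te\in[0,1],\ f\in\ca,\ \|u\|\le\rho .
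$$
Then, for some $c'>0$ and all large $n$,
$$
\sup_{\te\in[0,1]}\bp_\te\big(|\widetilde\te_n-\te|>\ep\big)\le e^{-\rho^2/2}+2e^{-c'\ep^2\ci}.
$$
\end{proposition}

\begin{proof}
Let $\overline\varphi$ be the step function with values $\varphi(t_k)$. Then $G=S\overline\varphi$, and variation of constants gives $\xi=N-\te S\varphi$.

The variable $G_k$ is in general not a function of $N_0,\dots,N_{k-1}$. To obtain a martingale we introduce the scheme
$$
\widetilde Y_0=y_0,\qquad\widetilde Y_{k+1}=\Psi(\widetilde Y_k)+N_k,\qquad\Psi(y)=y+(1-e^{-h})b(y;\te).
$$
Put $\widetilde G_k=(1-e^{-h})g(\widetilde Y_k)$, $\cm=\langle\widetilde G,N\rangle_n$ and $\cv=|\widetilde G|_n^2$. By \eqref{eq:est},
\begin{equation}\label{eq:dec}
|G|_n^2\,(\widetilde\te_n-\te)=\te\langle G,S(\varphi-\overline\varphi)\rangle_n-\langle G-\widetilde G,N\rangle_n-\cm .
\end{equation}
In Steps 1 and 2 we assume that $B=f+\int_0^\cdot u$ with $f\in\ca$ and $\|u\|\le\rho$. All terms $o(\cdot)$ are uniform in $\te$, $f$ and $u$.

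\smallskip\noindent\emph{Step 1: the quadrature error.}
Set $\mu=h^{2\gamma-1}\log T\sum_jm_j^2$. We have $h\asymp T^{-\alpha/(1-\alpha)}$, $\gamma>1/2$ and $\rho^2\le C[\varphi]_{[0,T]}^2$. Lemma \ref{lem:self} therefore shows that $\mu=o([\varphi]_{[0,T]}^2)$.

On $I_j$ we have $|\varphi-\overline\varphi|\le h^\gamma m_j$. It follows that
\begin{equation}\label{eq:quad}
|S(\varphi-\overline\varphi)|_n^2+[\varphi-\overline\varphi]_{[0,T]}^2\le Ch^{1+2\gamma-2H}\sum_jm_j^2\le C\mu .
\end{equation}
Here the first term is bounded by Lemma \ref{lem:disc}. For the second we use \eqref{eq:cells}, and the fact that the pairs $(s,t)$ within one cell of $I_j$ contribute at most $Cm_j^2h^{2+2\gamma-2H}$.

Lemma \ref{lem:disc} and \eqref{eq:quad} give $[\varphi]_{[0,T]}\le C|G|_n+C\sqrt\mu$, and the last term can be absorbed on the left. Consequently
\begin{equation}\label{eq:G}
|G|_n^2\ge c\,\ci,\qquad\rho\le C|G|_n,\qquad\mu=o(|G|_n^2).
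\end{equation}
In particular, the first term on the right of \eqref{eq:dec} is $o(|G|_n^2)$.

\smallskip\noindent\emph{Step 2: replacing $G$ by $\widetilde G$.}
The differences $r_k=Y_{t_k}-\widetilde Y_k$ satisfy $r_0=0$ and
$$
r_{k+1}=\Psi(Y_{t_k})-\Psi(\widetilde Y_k)-\te\big(S(\varphi-\overline\varphi)\big)_k ,
$$
where $1-Ch\le\Psi'\le1-ch$. Put $\widetilde m_j=\sum_{i\le j}e^{-c(j-i)}m_i$, so that $m_j\le\widetilde m_j$ and $\sum_j\widetilde m_j^2\le C\sum_jm_j^2$. For $t_k\in[s_j,s_{j+1})$ we obtain
\begin{equation}\label{eq:r}
|r_k|\le Ch^\gamma\widetilde m_j,\qquad|r_{k+1}-r_k|\le Ch^{1+\gamma}\widetilde m_j .
\end{equation}
Lemma \ref{lem:disc} now gives $|G-\widetilde G|_n^2\le C\mu$. By \eqref{eq:quot} and \eqref{eq:G},
$$
\cv=(1+o(1))|G|_n^2,\qquad|\langle G-\widetilde G,Su\rangle_n|\le C\sqrt\mu\,\rho=o(|G|_n^2).
$$

As $N=N(f)+Su$, it remains to estimate
$$
\langle G-\widetilde G,N(f)\rangle_n=\sum_{k=0}^{n-1}\big(a_k+O(r_k^2)\big)\zeta_k,
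$$
where $a_k=g'(Y_{t_k})r_k$ and $\zeta_k=\langle S\1_{[t_k,t_{k+1}]},N(f)\rangle_n$. Consider the at most $3/h$ indices with $t_k\in[s_j,s_{j+1})$. By (T3) we have $|\zeta_k|\le h^{1-H}\log T$, so the quadratic terms contribute at most $Ch^{2\gamma-H}\widetilde m_j^2\log T$.

For the linear terms we sum by parts. The partial sums of $\zeta_k$ within the block are at most $3\log T$ in absolute value, again by (T3). By \eqref{eq:r} and the definition of $m_j$, we have within the block
$$
\max_k|a_k|+\sum_k|a_{k+1}-a_k|\le C\big(h^\gamma+h^{2\gamma-1}\big)m_j\widetilde m_j\le Ch^{2\gamma-1}\widetilde m_j^2 .
$$
Summing over $j$, we find $|\langle G-\widetilde G,N(f)\rangle_n|\le C\mu=o(|G|_n^2)$. Thus \eqref{eq:dec} becomes
\begin{equation}\label{eq:fin}
\widetilde\te_n-\te=o(1)-(1+o(1))\,\cm/\cv,\qquad\text{with }\cv\ge c\,\ci .
\end{equation}

\smallskip\noindent\emph{Step 3: the martingale.}
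By Proposition \ref{prop:borell} and \eqref{eq:fin}, for large $n$,
$$
\bp_\te\big(|\widetilde\te_n-\te|>\ep\big)\le e^{-\rho^2/2}+\bp\big(|\cm|\ge\ep\cv/2,\ \cv\ge c\,\ci\big).
$$
Write $\Sigma_n=\Lambda\Lambda^*$ with $\Lambda$ lower triangular. The coordinates of $\Lambda^{-1}N$ are independent standard normal variables, and $(\Lambda^{-1}\widetilde G)_k$ depends only on those with index less than $k$. Successive conditioning gives
$$
\be\exp\big(\lambda\cm-\lambda^2\cv/2\big)=1,\qquad\lambda\in\R .
$$
Markov's inequality with $\lambda=\pm\ep/2$ bounds the last probability by $2\exp(-c\,\ep^2\ci/8)$.
\end{proof}

\subsection{Upper Bounds}

\begin{proof}[Proof of the upper bound on $p_n$ in Theorem \ref{thm:main}(i)]
Fix $\delta\in(0,1/2)$. Constants may depend on $\delta$. Set
$$
\ell=T^{(1-\delta)(2H-1)},\qquad L=(1-\delta)\sqrt{2v_H\log\ell},\qquad\rho=(1-\delta)L\,\|1\|_T .
$$
By \eqref{eq:cap} and \eqref{eq:KH},
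\begin{equation}\label{eq:rho}
\frac{\rho^2}2=(1-\delta)^5K_HT^{2-2H}\log T=o\Big(\frac T{\ell\log^2T}\Big).
\end{equation}
Group the blocks $I_j$ into consecutive intervals $J$ with lengths in $[\ell,3\ell]$. By \eqref{eq:berman} and Markov's inequality, there is a sequence $\eta_n\to0$ such that, with probability tending to one, $f=B$ has the following property.
\begin{itemize}
\item[(T4)] All but at most $\eta_nT/\ell$ of the intervals $J$ satisfy $\max_JX(f)\ge L$ and $\min_JX(f)\le-L$.
\end{itemize}
Let $\ca$ be the set of paths starting at $0$ and satisfying (T1)--(T4). Then $\bp(B\in\ca)\ge1/2$ for large $n$. Fix $f\in\ca$ and $\|u\|\le\rho$.

We first show that $|u_J|$ stays well below $L$ for many intervals $J$. Put $\pi^J=|J|\inf_J\pi_T$. After rescaling, $\sum_J\pi^J$ is a lower Riemann sum of $\pi_1$ with mesh tending to zero. Hence $\sum_J\pi^J\to1$, by Fatou's lemma. From \eqref{eq:cap} we get
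$$
\sum_J\pi^J|u_J|\le\int_0^T|u|\,\pi_T\le(1-\delta)L .
$$
The intervals with $|u_J|\ge(1-\delta/2)L$ therefore have total weight at most $1-\delta/2$. For large $n$ the others have $\pi_T$-mass at least $\delta/4$. Since $\pi_1$ is integrable, their total length is at least $cT$. So at least $cT/\ell$ intervals satisfy $|u_J|<(1-\delta/2)L$.

From these we discard the exceptional intervals of (T4), those with $[u]_J>1$, and those containing a block with $e_j>1$. We lose at most $\eta_nT/\ell+C\rho^2=o(T/\ell)$ intervals.

Let $J$ be one of the remaining intervals. By \eqref{eq:sob}, $|u_j-u_J|\le C[u]_J\le C$ for all $I_j\subset J$. As $g$ is bounded, Lemma \ref{lem:reg}(iii) gives $\sup_J|Y-X(f)-u_J|\le C$. By continuity of $Y$,
$$
Y(J)\supset\big[-\delta L/2+C,\ \delta L/2-C\big],
$$
and this interval contains the support of $g'$ for large $n$. Thus $\osc_J\varphi=\osc_\R g>0$. By Lemma \ref{lem:reg}(i), we may apply Lemma \ref{lem:osc} with $M=C\log T$, and we obtain $[\varphi]_J^2\ge c/\log^2T$. Summing over $J$,
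$$
[\varphi]_{[0,T]}^2\ge\ci:=\frac{cT}{\ell\log^2T}.
$$
Proposition \ref{prop:dev} and \eqref{eq:rho} now give, for large $n$,
$$
p_n\le3\exp\big(-(1-\delta)^5K_HT^{2-2H}\log T\big).
$$
Letting $\delta\downarrow0$ finishes the proof of (i).
\end{proof}

\begin{proof}[Proof of the upper bounds on $p_n$ in Theorem \ref{thm:main}(ii) and (iii)]
In (iii) only the case where $g$ is not asymptotically flat remains. There are then $R\ge1$ and $c>0$ such that every closed interval of length $R$ contains a point with $|g'|\ge c$. Since $g''$ is bounded, the oscillation of $g$ on such intervals is bounded below. We use this value of $R$ and put $x=T^{H-1/2}$. In case (ii) we take $R=1$ and $x=x_T$. In both cases $1\le x\le CT^{H-1/2}$ for large $n$.

Let $\ca$ be the set of paths starting at $0$ and satisfying (T1)--(T3). Let $\rho=c_*xT^{1-H}$, where $c_*>0$ will be chosen small. For $\|u\|\le\rho$, H\"older's inequality and \eqref{eq:sob} give
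$$
\sum_ju_j^2\le\int_0^Tu^2\le CT^{2H-1}\rho^2=Cc_*^2x^2T .
$$
Recall that $|z_j|\le C(1+|u_j|)$ and $\sum_je_j^2\le C\rho^2\le Cc_*^2T$. So at most $Cc_*^2T$ indices have $|z_j|>x+C$ or $e_j>1$. For any $C_*>0$, at most $CT/C_*^2$ indices have $\beta_j>C_*$.

Choose $c_*$ small and $C_*$ large. By (T2) and Lemma \ref{lem:reg}, at least $c_0T/2$ blocks then satisfy
$$
R\le\osc_{I_j}Y\le C,\qquad|Y|_{\gamma;I_j}\le C,\qquad\sup_{I_j}|Y|\le x+C .
$$
Consider such a block.

In case (iii) we have $\osc_{I_j}\varphi\ge c$ and $|\varphi|_{\gamma;I_j}\le C$. Lemma \ref{lem:osc} gives $[\varphi]_{I_j}\ge c$, and hence $[\varphi]_{[0,T]}^2\ge cT$.

In case (ii) the function $g'$ has constant sign. On the interval $Y(I_j)$, the assumptions on $w$ give $\sup|g'|\le C\inf|g'|$ and $\inf|g'|\ge cw(x_T)$. Hence $\osc_{I_j}\varphi\ge cw(x_T)$, and Lemma \ref{lem:osc} applies with $M=C$. Summing over the blocks,
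$$
[\varphi]_{[0,T]}^2\ge cT\,w(x_T)^2=c\,x_T^2T^{2-2H}.
$$

In both cases Proposition \ref{prop:dev} applies with $\ci=c\rho^2$, and gives $p_n\le3\exp(-c\,x^2T^{2-2H})$. This completes the proof of Theorem \ref{thm:main}.
\end{proof}

\subsection{The Zero Squares Estimator}\label{sec:zs}
Assume now that $xg(x)\ge0$ for all $x$. Let $\overline Z$ be the value at time $0$ of the stationary solution with drift $b(\cdot;\te_0)+a$, for some $\te_0\in[0,1]$ and $a\in\R$.

The law of $\overline Z$ has full support. To see this, write $B=B'+\zeta\int_0^\cdot\1_{[-1,0]}$, where $\zeta$ is a non-degenerate Gaussian variable independent of $B'$. For fixed $B'$, the derivative of $\overline Z$ in $\zeta$ is at least $e^{-c_2}$, so $\zeta\mapsto\overline Z$ is a homeomorphism of $\R$. It follows that $\be g(\overline Z)^2>0$, and that
\begin{equation}\label{eq:mono}
\te\longmapsto\be\,b(\overline Z;\te)^2=\be\overline Z^2+2\te\,\be\big[\overline Zg(\overline Z)\big]+\te^2\,\be g(\overline Z)^2
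\end{equation}
is strictly increasing on $[0,1]$. For $a=0$ this gives the identifiability hypothesis of \cite{NT}. Their other hypotheses on the model (compactness of $\Theta$, contraction, polynomial growth, gradient form) are immediate.

\begin{proof}[Proof of Proposition \ref{prop:zs}]
Take $\te_0=1$ and $a=-b(x;1)$ with $x>0$. By the tail bound of Lemma \ref{lem:D}, $\be|\overline Z-x|^2\le C$ uniformly in $x$. Hence $\be(b(\overline Z;1)+a)^2\le C$, whereas \eqref{eq:mono} is at least $x^2/2-C$. Fix $x$ so large that
$$
Q(\te):=\be\,b(\overline Z;\te)^2-\be\big(b(\overline Z;1)+a\big)^2\ge1,\qquad\te\in[0,1].
$$

Suppose that the data are generated with the drift $b(\cdot;1)+a$, and put
$$
Q_n^{(3)}=\frac1{nh^2}\sum_{k=0}^{n-1}\big(|B_{t_{k+1}}-B_{t_k}|^2-h^{2H}\big).
$$
We apply the expansion of $Q_n$ and the two ergodic lemmas of \cite[Section 3]{NT} to the family $b(\cdot;\te)+a'$, with $(\te,a')\in[0,1]\times[0,a]$ and true value $(1,a)$. They state that almost surely
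$$
\sup_{\te\in[0,1]}\big|Q_n(\te)-Q_n^{(3)}-Q(\te)\big|\longrightarrow0 .
$$
This part of their argument is valid for all $\alpha\in(0,1)$. We do not use the convergence of $Q_n^{(3)}$ to zero, which requires $\alpha<1/(4-4H)$ when $H<3/4$.

The variable $Q_n^{(3)}$ is centred and lies in the second Wiener chaos, where all moments are equivalent. Therefore $\bp(Q_n^{(3)}\ge0)\ge c$. With probability at least $c-o(1)$, the function $Q_n$ is thus positive and differs from the strictly increasing function $Q$ by a constant plus a uniformly small term. In that case $\widehat\te_n\le1/2$.

Finally, the Cameron--Martin density of $(B_t+at)_{t\le T}$ with respect to $B$ has second moment $\exp(a^2\cp T^{2-2H})$. The Cauchy--Schwarz inequality yields
$$
\bp_1\big(\widehat\te_n\le1/2\big)\ge c\exp\big(-a^2\cp T^{2-2H}\big)
$$
for large $n$, which proves the assertion.
\end{proof}

\begin{remark}\label{rem:lan}
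The obstruction already appears for moderate deviations. Let $g'$ have compact support and let $1\le M\le T^{H-1/2}/3$. Apply Lemmas \ref{lem:two} and \ref{lem:D} with $\ep=MT^{1/2-H}$, $\te_0=0$ and $\te_1=3\ep$. Then $\Delta=3\ep g$ and $\Omega_4(x)\le C\ep e^{-cx^2}$. Taking for $x$ a large multiple of $\sqrt{\log(1+M)}$, we get
$$
\ce_T\big(MT^{1/2-H}\big)\ge\exp\big(-CT^{2-2H}\log(1+M)\big).
$$
The Gaussian tail suggested by local asymptotic normality would be $\exp(-cM^2T^{2-2H})$. Hence no estimator $\te^*$ satisfies $\sup_\te\bp_\te(\sqrt T|\te^*-\te|>r_T)\le Ce^{-cr_T^2}$ along thresholds with $T^{1-H}\ll r_T\le\sqrt T/3$.
\end{remark}

\end{document}
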